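# No closed form for the fraction of sales lost in the (r, q) system with Poisson demand, constant lead time and q < r < 2q

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnston gave closed-form bounds on the fraction $\gamma$ of sales lost in the continuous review $(r,q)$ system with unit Poisson demand and constant lead time. We determine when such bounds can be sharpened to an exact formula, for every policy with at most two outstanding orders ($r<2q$). If $r\le q$, then $\gamma$ is an elementary function of the mean lead time demand $x$. If $q<r<2q$, then $\gamma$ satisfies no algebraic differential equation in $x$. In that range, no finite expression built from elementary functions, Poisson or normal probabilities, Bessel or hypergeometric functions with fixed parameters, and indefinite integrals equals $\gamma$ on any interval. The smallest example is $(r,q)=(3,2)$. Policies with $r\ge 2q$ are not treated.

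## 1. Introduction

A retailer who runs out of an item often loses the customers who arrive before the next delivery. Choosing a reorder point $r$ and an order quantity $q$ then requires the long run fraction $\gamma$ of sales lost. We study the classical model, with continuous review, unit Poisson demand and constant lead time. Bijvank and Vis (2011) survey the area.

We know of exact solutions in three cases. Hadley and Whitin (1963) treat $r<q$, where orders never overlap. The Erlang loss formula covers $q=1$. Johnston (2012) solves the equilibrium equations for $r=q=2$.

Other cases have been handled numerically or by changing the model. Hill (1992) gives a numerical analysis with two outstanding orders, and Johansen and Thorstenson (2004) use Erlang lead times. Hu (2026) proves cost guarantees for $(r,q)$ policies, and simulates their costs where exact values are unavailable. Johnston (2013) observes that the model has resisted analytic solution and gives closed-form bounds $\mathscr{LB}$ and $\mathscr{UB}$ instead. These are exact for $r<q$ and for $q=1$ respectively.

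The most that an improvement of these bounds could achieve is an exact formula. We know of no earlier result that rules one out for any $(r,q)$. We settle the question for $r<2q$. Elementary formulas extend one step beyond the Hadley–Whitin range, to $r=q$. For every policy with $q<r<2q$, the function $\gamma$ satisfies no algebraic differential equation in the mean lead time demand. This is the property that Hölder (1887) proved for the gamma function.

Section 2 reduces the model to an integral equation, and Section 3 solves it for $r=q$. Section 4 proves the main result, Theorem 3, by continuing $\gamma$ to complex lead times. Section 5 compares the exact formula with Johnston's bounds, which are not used in any proof.

### 1.1 Notation

Time is scaled so that demand has rate one. Unless stated otherwise, $q\le r<2q$.

| Symbol | Meaning |
|---|---|
| $x$ | Lead time, equal to mean lead time demand |
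| $s,\ a,\ d$ | $s=r-q$, $\ a=q-s\ge1$, $\ d=2a+s$ |
| $p(t)$ | $\sum_{j<s}t^j/j!$ |
| $F(t)$ | $1-e^{-t}p(t)$, the Erlang-$s$ distribution function |
| $f(t)$ | $t^{a-1}e^{-t}/(a-1)!$, the Erlang-$a$ density |
| $\tilde G(t)$ | $G(x-t)$, for any function $G$ |
| $\partial$ | $d/dt$ |

## 2. Relationship between $\gamma$ and the time between orders

Let $g_k$ be the time between orders $k-1$ and $k$. When order $k$ is triggered, the inventory position is $q+s<2q$. So no order older than order $k-1$ is outstanding, and $s$ units can be sold without that order.

Selling them takes an Erlang-$s$ time $\eta_k$. The remaining $a$ sales of the cycle need order $k-1$, which is available after a time $(x-g_k)^+$. They take a further Erlang-$a$ time $\xi_k$. Hence
$$g_{k+1}=\max(\eta_k,\ x-g_k)+\xi_k, \tag{1}$$
where all the $\eta_k$ and $\xi_k$ are independent.

The chain regenerates whenever $\xi_k\ge x$. It therefore has a unique stationary law and obeys the law of large numbers. Let $g$ have this law. Each cycle sells $q$ units, so $1-\gamma=q/\mathbb Eg$.

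For $0\le t\le x$, put $H(t)=\Pr(g>t)$ and $K=\tilde H$. The maximum in (1) has distribution function $FK$ on $[0,x]$ and $F$ beyond $x$. Convolving with $f$ gives
$$K(v)+\int_0^{x-v}f(x-v-u)F(u)K(u)\,du=1,\qquad v\in[0,x]. \tag{2}$$
Equivalently,
$$(1+\partial)^aH+FK=1,\qquad H(0)=1,\qquad H^{(i)}(0)=0\quad(0<i<a). \tag{3}$$
Reflecting the differential equation gives
$$(1-\partial)^aK+\tilde FH=1. \tag{4}$$

For $x>0$, the integral operator in (2) has supremum norm at most $\Pr(\xi_k\le x)<1$, so the solution is unique. After rescaling $[0,x]$ to $[0,1]$, the operator is compact on $C[0,1]$ and is an entire function of $x$. By the analytic Fredholm theorem, the solution is meromorphic in $x\in\mathbb C$. Taking expectations in (1), we obtain the following.

**Theorem 1.** *Let $q\le r<2q$, let $K$ solve (2), and put $m(x)=\int_0^xFK\,dt$. Then*
$$\frac q{1-\gamma}=q+\int_0^xF\,dt-m(x).$$
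*The functions $m$ and $\gamma$ extend meromorphically to $\mathbb C$.*

## 3. An exact formula when $r=q$

When $s=0$, (1) is a form of the Lindley-type recursion studied by Vlasiou, Adan and Wessels (2004), and (3) has constant coefficients. Johnston (2012) used a reduction of this kind for $q=2$.

**Theorem 2.** *If $r=q$, then $\gamma$ is a rational function of $x$ and the exponentials $e^{x\sqrt{1-\omega}/2}$, where $\omega^q=1$. For $r=q=2$,*
$$\frac2{1-\gamma}=1+\frac x2+\frac{1+T}{1+x+xT},\qquad T=\frac{\tanh(x/\sqrt2)}{\sqrt2}. \tag{5}$$

*Proof.* Here $F=1$ and $a=q$. Put $u=t-x/2$. The constant $1/2$ solves $(1+\partial)^qH+\tilde H=1$. The homogeneous equation has the $q$ independent solutions
$$u-q/2,\qquad e^{\nu u}-(1+\nu)^qe^{-\nu u}\quad(\nu=\sqrt{1-\omega},\ \omega^q=1,\ \omega\ne1).$$
By uniqueness for (2), a combination of these with zero initial data vanishes. So the $q$ initial conditions in (3) form a nonsingular linear system for the coefficients. Cramer's rule and Theorem 1 give the first assertion.

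For $q=2$, write $S=\sinh(x/\sqrt2)$ and $C=\cosh(x/\sqrt2)$. Then
$$H=\frac12+\frac{\sqrt2\sinh(\sqrt2u)-\cosh(\sqrt2u)-(2C+\sqrt2S)(u-1)}{2(x+1)C+\sqrt2\,xS},$$
and integration gives (5). ∎

## 4. No closed form when $q<r<2q$

An analytic function or formal series $\varphi$ is *D-algebraic* if $Q(x,\varphi,\varphi',\dots,\varphi^{(n)})=0$ for some nonzero complex polynomial $Q$. Equivalently, $\varphi$ and its derivatives generate a field of finite transcendence degree over $\mathbb C$. In particular, $Q$ may be taken free of $x$.

D-algebraic functions are closed under arithmetic, composition, inversion, differentiation and indefinite integration (see Rubel, 1989). They include all the functions listed in the abstract, and hence $\mathscr{LB}$, $\mathscr{UB}$ and the formulas for $r\le q$.

**Theorem 3.** *If $q<r<2q$, then $\gamma$ is not a D-algebraic function of $x$ on any interval.*

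From now on $s\ge1$, so $q\ge2$. Suppose that $\gamma$ is D-algebraic on an interval. By Theorem 1 and analytic continuation, $m$ is then D-algebraic on $\mathbb C$. We find an asymptotic expansion of $m$ and derive a contradiction from it, first for $s\ge2$ and then for $s=1$.

### 4.1 Complex lead times

We work in the half-strip
$$\Sigma=\{x=-X+i\theta:\ X>X_0,\ 1<\theta<2\},$$
with $X_0$ large. Here $[0,x]$ denotes the straight segment. By Cauchy's estimates, an asymptotic expansion in $\Sigma$ can be differentiated termwise in any narrower half-strip. The expansion of a D-algebraic function is therefore D-algebraic.

Write
$$F(t)=t^se^{-t}\psi(t),\qquad \psi(t)=\int_0^1\frac{(1-v)^{s-1}}{(s-1)!}e^{tv}\,dv.$$
The function $\psi$ is positive on the real line and has nonzero imaginary part for $0<|\operatorname{Im}t|\le\pi$. So $0$ is the only zero of $F$ with $|\operatorname{Im}t|\le\pi$.

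For $0<u\le1$, we have $\psi(xu)/\psi(-Xu)=\mathbb Ee^{i\theta uV}$, where $V$ has density proportional to $(1-v)^{s-1}e^{-Xuv}$ on $[0,1]$. Comparison with an exponential law gives $\mathbb EV\le1/(Xu)$. Thus
$$\left|\frac{\psi(xu)}{\psi(-Xu)}-1\right|\le\frac\theta X. \tag{6}$$
In particular, $|F(t)|\asymp|t|^s(1+|t|)^{-1}e^{-\operatorname{Re}t}$ on $[0,x]$.

**Lemma 1.** *Let $x\in\Sigma$, and replace the right side of (2) by a continuous function $\phi$. The equation has a unique solution $K$, and $\left|\int_0^xFK\,dt\right|\le e^{3X}\sup|\phi|$.*

*Proof.* Put $k(v)=e^{-xv}K(xv)$. The equation becomes
$$k(v)+\int_0^{1-v}\frac{(1-u-v)^{a-1}}{(a-1)!}\,w(u)k(u)\,du=e^{-xv}\phi(xv),$$
where $w(u)=x^qu^se^{-x(1-u)}\psi(xu)$. The argument of $(-1)^qw(u)$ is
$$-q\arctan(\theta/X)-\theta(1-u)+\arg\psi(xu).$$
By (6) and $q\ge2$, this lies in $[-3,-1/(2X)]$. Hence $\operatorname{Im}w$ has constant sign and $|\operatorname{Im}w|\ge|w|/(4X)$.

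Multiply the equation by $\overline{w(v)k(v)}$ and integrate. The double integral is real, because its kernel is real and symmetric. Taking imaginary parts gives
$$\int|w||k|^2\le4Xe^X\sup|\phi|\int|w||k|.$$
This proves uniqueness, and existence follows from the Fredholm alternative.

The Cauchy–Schwarz inequality now gives $\int|wk|\le4Xe^X\sup|\phi|\int|w|$. Finally, $|w|\le|x|^qe^X$ and $\int_0^xFK\,dt=x^{1-a}\int_0^1e^{x(1-u)}wk\,du$, which gives the bound. ∎

Thus $m$ is holomorphic in $\Sigma$, and it can be estimated from approximate solutions. Away from the endpoints, $F\tilde F$ is large. This suggests solving (3) by the iteration
$$K_0=1/F,\qquad H_j=\tilde K_j,\qquad FK_{j+1}=-(1+\partial)^aH_j. \tag{7}$$

These functions have poles at $0$ and $x$, so we integrate them in the sense of finite parts. For a function $G$ with such poles, let $\Phi$ be the termwise primitive of the Laurent series of $G+\tilde G$ at $0$. We take no constant term, and use $\log(-t)$ as the primitive of $1/t$. Define
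$$\operatorname{fp}\int_0^xG=\Phi(t)+\int_t^{x-t}G,$$
which is independent of the small point $t\in(0,x]$. Put
$$J_j=\operatorname{fp}\int_0^xFK_j,\qquad R_j=\operatorname*{Res}_{t=0}\,(FK_j+\tilde FH_j).$$
Each $R_j$ is rational in $x$ and $e^x$.

Near the endpoints, the natural length scale is
$$\ell=x\,\big(x^dF(x)\big)^{-1/d},$$
with the principal root. Thus $\ell^{-d}=F(x)$ and $\ell=O(e^{-X/d})$. Since $d+s=2q$ is even, (6) gives $\arg(x/\ell)=-\theta/d+o(1)$. We set $\log(-\ell)=\log(-x)-\log(x/\ell)$. Finally, let
$$b(t)=\frac{F(x-t)}{F(x)}=1+b_1t+b_2t^2+\cdots.$$
Both $b$ and $1/b$ are bounded on $|t|\le2$, uniformly in $\Sigma$. The $b_i$ are rational in $x$ and $e^x$.

**Lemma 2.** *There are polynomials $I_0,I_1,\dots$ in the $b_i$ such that, for every $N$ and all sufficiently large $n$,*
$$m(x)=\sum_{j<n}\Big(J_j+I_j\,\ell^{\,j+1-d}-R_j\log(-\ell)\Big)+O(e^{-NX})\quad\text{in }\Sigma. \tag{8}$$
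*Moreover, $J_j$ and $R_j$ are $O(Xe^{-\lfloor j/2\rfloor X})$.*

*Proof.* We use matched asymptotic expansions. Call a quantity *negligible* if, for each $N$, it is $O(e^{-NX})$ once $n$ is large enough.

*The outer solution.* For $t\in[0,x]$, let $\delta=\min(1,|t|,|x-t|)$. The estimate after (6) gives
$$1/(F\tilde F)=O(\delta^{-s}|\ell|^d),\qquad F^{(i)}/F=O(\delta^{-i}).$$
By (7), $FK_j$ is a sum of products of $\lfloor j/2\rfloor$ derivatives of $1/F$ and $\lceil j/2\rceil$ derivatives of $1/\tilde F$. Derivatives of order zero are allowed, and the total order is at most $aj$. Hence
$$FK_j=O\big(\delta^{-q}(|\ell|/\delta)^{d\lfloor j/2\rfloor}\big). \tag{9}$$
The same bound, with $\delta=1$, holds on the unit circles about $0$ and $x$. Cauchy's estimates then give the stated bounds on $J_j$ and $R_j$.

The sum $\sum_{j<n}K_j$ satisfies the differential equation in (3) with error $-FK_n$. By (9), this error is negligible where $\delta\ge|\ell|^{1/2}$.

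*The inner solution.* Put $t=\ell\sigma$, $H=\chi(\sigma)$ and $K=\ell^{-q}\kappa(\sigma)$. Equations (3) and (4) become
$$(\ell+\partial_\sigma)^a\chi+\ell^{-s}F(\ell\sigma)\kappa=\ell^a,\qquad(\ell-\partial_\sigma)^a\kappa+b(\ell\sigma)\chi=\ell^d. \tag{10}$$
Treat $\ell$ and the $b_i$ as indeterminates, and seek $\chi=\sum\ell^j\chi_j$ and $\kappa=\sum\ell^j\kappa_j$. At each order we must solve
$$\chi_j^{(a)}+\frac{\sigma^s}{s!}\kappa_j=\phi_1,\qquad(-1)^a\kappa_j^{(a)}+\chi_j=\phi_2, \tag{11}$$
where $\phi_1,\phi_2$ are determined by the earlier terms.

For $t\in(0,x]$, the point $\sigma$ lies in a fixed closed subsector of $\mathcal S=\{-\pi/d<\arg\sigma<0\}$. Let $\mathcal A$ be the ring of entire functions that have an asymptotic expansion in $\mathbb C((1/\sigma))$ on closed subsectors of $\mathcal S$. It is closed under differentiation.

**Claim 1.** *For $\phi_1,\phi_2\in\mathcal A$, system (11) has a solution in $\mathcal A^2$ with any prescribed values of $\chi_j^{(i)}(0)$, $i<a$. Its formal solution in $\mathbb C((1/\sigma))^2$ is unique.*

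*Proof of Claim 1.* Eliminating $\chi_j$ leaves
$$(-1)^a\kappa^{(2a)}-\sigma^s\kappa/s!=\phi_2^{(a)}-\phi_1.$$
The operator on the left is bijective on $\mathbb C((1/\sigma))$, since its first term lowers degrees and its second raises them.

We use the following standard theorem (Wasow, 1965, Sections 12 and 14). Consider $Y'=z^{d-1}(M(z)Y+E(z))$ in a sector of opening less than $\pi/d$. Suppose that $M,E$ are holomorphic with asymptotic power series in $1/z$, and that $M(\infty)$ has distinct nonzero eigenvalues $\lambda$. Then, on closed subsectors, every formal power series solution is the expansion of a true solution. Also, the homogeneous system has a basis of solutions of sizes $|\exp((\lambda+o(1))z^d/d)|$.

Our equation takes this form with $\sigma=z^{2a}$ and $Y_i=z^{-is-c}\kappa^{(i)}$ for $0\le i<2a$, where $c$ is a large integer. So it has a solution in $\mathcal A$.

The eigenvalues are a positive multiple of the roots of $\omega^{2a}=(-1)^a$. A number $\omega z^d$ is purely imaginary only if $\sigma^d>0$, which does not happen in $\mathcal S$. The roots come in pairs $\pm\omega$, so there is an $a$-dimensional space of exponentially decaying homogeneous solutions.

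It remains to show that this space realizes all initial values. Suppose that a decaying solution has $\chi^{(i)}(0)=0$, that is, $\kappa^{(a+i)}(0)=0$, for all $i<a$. Put $k(u)=\kappa(ue^{i\alpha})$ on a ray in $\mathcal S$. Multiplying its equation by $\bar k$ and integrating by parts gives
$$\int_0^\infty|k^{(a)}|^2\,du=\frac{e^{id\alpha}}{s!}\int_0^\infty u^s|k|^2\,du.$$
Since $e^{id\alpha}$ is not real, $k=0$. The map to initial values is thus injective, hence bijective. ∎

By Claim 1, we obtain $\chi_j,\kappa_j$ as polynomials in the $b_i$ with coefficients in $\mathcal A$. We take $\chi_0(0)=1$ and all other prescribed values zero.

*Matching.* Expand (7) at $t=0$, using $1/\tilde F=\ell^d/b(t)$. We have $H_0=\ell^d/b$, and induction gives the following.

- $K_{2i}$ and $K_{2i+1}$ have poles of order at most $s+di$ and are divisible by $\ell^{di}$.
- $H_{2i+1}$ and $H_{2i+2}$ have poles of order at most $q+di$ and are divisible by $\ell^{d(i+1)}$.

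Substitute $\ell=t/\sigma$. Then $H_j$ and $\ell^qK_j$ become power series in $t$ and $1/\sigma$, whose orders tend to infinity with $j$. Their sums over $j$ are double power series that solve (10) formally. By the uniqueness in Claim 1, the coefficients of $t^j$ in these sums are the expansions of $\sigma^{-j}\chi_j$ and $\sigma^{-j}\kappa_j$.

This has two consequences. First, $\chi_j$, $\kappa_j$ and their derivatives are $O((1+|\sigma|)^j)$. So the inner sums over $j<n$ satisfy (3) and (4) with negligible error for $|t|\le2|\ell|^{1/2}$.

Second, where $|t|\asymp|\ell|^{1/2}$, both $t$ and $1/\sigma$ are $O(|\ell|^{1/2})$. There the truncated inner and outer sums agree with the same double series up to any fixed total degree, once $n$ is large. Their difference is negligible, and by Cauchy's estimates so are its first $a$ derivatives.

Define $K^*$ to be $\ell^{-q}\sum_{j<n}\ell^j\kappa_j(t/\ell)$ near $0$, to be $\sum_{j<n}\ell^j\chi_j((x-t)/\ell)$ near $x$, and to be $\sum_{j<n}K_j$ in between. Join the pieces by smooth cutoffs on $|\ell|^{1/2}\le\delta\le2|\ell|^{1/2}$. Then $K^*$ and its reflection satisfy the initial conditions in (3) exactly, and the differential equation with negligible error. So $K^*$ satisfies (2) with negligible error. By Lemma 1, $m-\int_0^xFK^*dt$ is negligible.

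*Integration.* Let $t_*\in[0,x]$ have modulus $|\ell|^{1/2}$, and put $\sigma_*=t_*/\ell$. Up to negligible terms, the integral of $FK^*$ from $t_*$ to $x-t_*$ is $\sum_{j<n}(J_j-\Phi_j(t_*))$. Here $\Phi_j$ is the primitive used to define $J_j$.

The two end pieces together contribute $\sum_{j<n}\ell^{j+1-d}\int_0^{\sigma_*}G_j\,d\sigma$, where $G_j$ is the coefficient of $\ell^j$ in $\ell^aF(\ell\sigma)\kappa+b(\ell\sigma)\chi$. The integral $\int_0^{\sigma_*}G_j$ is asymptotic to a constant $I_j$ plus the termwise primitive of the expansion of $G_j$. The constant $I_j$ is a polynomial in the $b_i$.

By matching, the inner and outer primitives come from the same double series. Their power terms cancel, up to negligible terms. Their logarithms leave
$$\big(\log\sigma_*-\log(-t_*)\big)\sum_{j<n}R_j=-\log(-\ell)\sum_{j<n}R_j.$$
This proves (8). ∎

### 4.2 Proof of Theorem 3 when $s\ge2$

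We isolate one series in (8) and show that its jump under analytic continuation would have to solve a linearized equation. This idea is familiar from Écalle's resurgence theory. It is also used to prove differential transcendence in arXiv:2612.26140.

Write $\equiv$ for equality modulo D-algebraic functions of $x$. Every term in the sum (8) other than the $J_j$ is elementary, and $J_j=O(Xe^{-2X})$ for $j\ge4$. The finite part of an exact derivative is a difference of constant Laurent coefficients, which here is elementary. So we may integrate by parts, and (7) gives $J_{j+1}\equiv-\operatorname{fp}\int_0^xH_j$.

We have $J_0=x$ and $J_1\equiv-\operatorname{fp}\int_0^xdt/F\equiv0$. With $Z=(1-\partial)^a(1/F)$,
$$H_1=-Z/\tilde F,\qquad H_2=\tilde F^{-1}(1-\partial)^a(\tilde Z/F).$$
Integrating $H_2$ by parts and reflecting gives
$$m\equiv-\operatorname{fp}\int_0^x\frac{Z^2-Z}{\tilde F}\,dt+O(Xe^{-2X}). \tag{12}$$

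Write $1/F=e^t\beta$, where $\beta=1/(e^t-p)$. Then $Z=(-1)^ae^t\beta^{(a)}$. The integral in (12) equals $e^x\operatorname{fp}\int_0^x\alpha\tilde\beta\,dt$, where
$$\alpha=e^t(\beta^{(a)})^2-(-1)^a\beta^{(a)}.$$
Split off the rational parts by setting
$$\beta_0=-1/p,\qquad\alpha_0=-(-1)^a\beta_0^{(a)},\qquad\beta_1=\beta-\beta_0,\qquad\alpha_1=\alpha-\alpha_0.$$
Since $\deg p\ge1$, there is $t_0>0$ such that, on $\operatorname{Re}t\le-t_0$, these four functions are holomorphic and bounded, and $\alpha_1,\beta_1=O(|e^t|)$.

Deform the path to pass through $0,\ -t_0,\ x+t_0,\ x$. Up to $O(e^{-X})$, the two end pieces are holomorphic at $x=\infty$. On the middle piece, $\alpha_0\tilde\beta_0$ has an elementary integral, and $\alpha_1\tilde\beta_1=O(e^{-X})$. The two remaining terms contribute
$$\int_{-t_0}^{x+t_0}(\alpha_1\tilde\beta_0+\beta_1\tilde\alpha_0)\,dt.$$
Since $\tilde\alpha_0=-\partial^a\tilde\beta_0$, integration by parts replaces the integrand by $W\tilde\beta_0$, where
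$$W=e^t(\beta^{(a)})^2-2(-1)^a\beta_1^{(a)}.$$
The boundary terms are rational in $x$ or exponentially small.

Now expand $\beta_0(x-t)$ in powers of $1/x$ and integrate termwise, using $W=O(|e^t|)$. By (12), $-e^{-x}m$ minus a D-algebraic function has an expansion $\hat\Psi\in\mathbb C[[1/x]]$ in $\Sigma$. So $\hat\Psi$ is D-algebraic. It is also the expansion, in $|\arg x|<3\pi/4$, of
$$\Psi(x)=\Psi_0(x)-\sum_{p(\rho)=0}\frac1{p'(\rho)}\int_{-t_0}^{-\infty}\frac{W(t)\,dt}{x-\rho-t}, \tag{13}$$
for some $\Psi_0$ holomorphic at infinity. The roots $\rho$ are simple, because $p-p'=t^{s-1}/(s-1)!$ and $p(0)=1$.

Choose a nonzero polynomial $Q(x,Y_0,\dots,Y_n)$ that annihilates $\hat\Psi$, with $n$ minimal and then with minimal degree in $Y_n$. Write $Q_j$ for its partial derivative in $Y_j$. Then $Q_n(\hat\Psi)\ne0$.

The geometric series in (13) shows that the remainder of $\Psi$ after $k$ terms is at most $C^{k+1}k!\,|x|^{-k}$. Functions with such bounds on closed subsectors form a ring closed under differentiation. By Watson's theorem, in a sector of opening greater than $\pi$ they are determined by their expansions (Balser, 2000, Chapter 4). Hence $Q(\Psi)=0$.

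Continue $\Psi$ around a large circle. Each Cauchy integral in (13) picks up a residue, so $\Psi$ changes by $\pm2\pi i\Delta$, where
$$\Delta(x)=\sum_{p(\rho)=0}\frac{W(x-\rho)}{p'(\rho)}.$$
The function $\Delta$ is meromorphic on $\mathbb C$. Repeating the continuation gives $Q(\Psi+c\Delta)=0$ for infinitely many constants $c$, and hence for all $c$. The coefficient of $c$ is
$$\sum_{j\le n}Q_j(\Psi)\,\Delta^{(j)}=0. \tag{14}$$
For large $x$ with $|\arg x|\le2\pi/3$, the coefficients in (14) are holomorphic and $Q_n(\Psi)\ne0$. So $\Delta$ has no poles there.

On the other hand, $e^t-p(t)$ has infinitely many zeros $t_k$, by Hadamard's factorization theorem. The large ones have positive real part, since $e^{\operatorname{Re}t_k}=|p(t_k)|$. Each is a pole of $W$, because the squared term has the higher order.

Fix a root $\rho$. Then $t_k+\rho$ is a pole of $\Delta$ for large $k$, unless $t_k+\rho-\rho'$ is also a zero of $e^t-p$ for another root $\rho'$. That would force
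$$p(t_k+\rho-\rho')=e^{\rho-\rho'}p(t_k).$$
This holds for only finitely many $k$, since the roots of $p$ are not invariant under a nonzero translation. So $\Delta$ has arbitrarily large poles in $|\arg x|\le2\pi/3$, a contradiction. ∎

### 4.3 Proof of Theorem 3 when $s=1$

Here $p$ is constant and every term of (8) is elementary, so we need the whole series. We show that it contains a power series with a growth rate that no D-algebraic series can have. The rate resembles that of the Bell numbers, whose generating function Klazar (2003) proved is not D-algebraic. The next lemma is in the tradition of Ramis (1984) and Malgrange (1989), and we prove the form we need.

**Lemma 3.** *Let $\nu\ge2$ be an integer, and let $\varphi=\sum\varphi_ky^k$ be D-algebraic. If $(|\varphi_k|/k!^\nu)^{1/k}\to0$, then $\varphi_k=O(k!^{\nu-\varepsilon})$ for some $\varepsilon\in(0,1)$.*

*Proof.* Put $\vartheta=y\,d/dy$. Choose a nonzero polynomial $Q$ with constant coefficients and minimal total degree $D$ such that $Q(\varphi,\vartheta\varphi,\dots,\vartheta^n\varphi)=0$. Define polynomials $\pi_i$ by
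$$\sum_jQ_j(\varphi)\,k^j=\sum_i\pi_i(k)\,y^i.$$
By minimality they are not all zero. Let $\mu=\max_i(\deg\pi_i-\nu i)$, and let $i_0$ be the largest index attaining this maximum. Fix $I>i_0$ with $(n+1)D-(\nu-1)I\le\mu-1$.

The coefficient of $y^k$ in $Q(\varphi)$ is a sum of $O(k^D)$ terms. Each has the form $O(k^{nD})\prod\varphi_{k_j}$, with at most $D$ factors and $\sum k_j=k$. For $k>2I$, the terms with some $k_j>k-I$ add up to $\sum_{i<I}\pi_i(k-i)\varphi_{k-i}$. In every other term, the multinomial coefficient $\mathcal M=k!/\prod k_j!$ is at least $\binom kI$.

Put $v_k=B^k|\varphi_k|/k!^\nu$, and solve for the term $i=i_0$. If $B\ge1$ is large enough, then for large $h=k-i_0$,
$$v_h\le\frac12\max_{j>h}v_j+\frac Ch\Big(\max_{h-I\le j<h}v_j+\max\mathcal M^{-1}\prod v_{k_j}\Big).$$
The three terms come from $i<i_0$, from $i_0<i<I$, and from the remaining products.

By hypothesis $v_k\to0$, so $V_h=\max_{j\ge h}v_j$ is finite. Take the maximum of the last inequality over all indices from $h$ on. A product with some $k_j\ge h$ is $O(V_h)$ and can be absorbed on the left. For large $h$ we obtain
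$$V_h\le\frac{C'}h\Big(V_{h-I}+\max\mathcal M^{-1}\prod V_{k_j}\Big),$$
where now every $k_j<h$ and $\sum k_j\ge h$.

Let $E=2\max(1,V_0)$ and $0<\varepsilon\le1/(2I)$. Suppose that $V_j\le E\,j!^{-\varepsilon}$ for all $j<h$. Since $\mathcal M^{-1}\prod k_j!^{-\varepsilon}\le h!^{-\varepsilon}$, we get
$$V_h\le C'h^{-1}\big(Eh^{1/2}+E^D\big)\,h!^{-\varepsilon}\le E\,h!^{-\varepsilon}$$
for $h>h_0$, where $h_0$ does not depend on $\varepsilon$. Choose $\varepsilon$ so small that $h_0!^{\varepsilon}\le2$. The bound then holds for $h\le h_0$, and by induction for all $h$. ∎

Put $z=e^{-t}$ and $y=e^x$, so that $1/F=1/(1-z)$ and $1/\tilde F=-yz/(1-yz)$.

For $j\ge2$, the function $FK_j$ is rational in $z$ and $y$. It has poles only at $z=1$ and $z=1/y$, and it vanishes at $z=0$ and $z=\infty$. Let $A_j(y)$ be its residue at $t=0$. Partial fractions give
$$FK_j=A_j\Big(\frac1F+\frac1{\tilde F}-1\Big)+\partial(\text{a rational function of }z,y). \tag{15}$$
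Since $\operatorname{fp}\int_0^xdt/F=\log(1-y)$, it follows that
$$R_j=2A_j,\qquad J_j=A_j\big(2\log(1-y)-x\big)+(\text{a rational function of }y).$$

Also $J_0=x$, $R_0=0$ and $R_1=-1$, and $J_1+\log(1-y)$ is rational in $y$. The $b_i$ are rational in $y$, and $\ell$ is a constant times $y^{1/d}(1-y)^{-1/d}$. Put $A=\sum_{j\ge2}A_j\in\mathbb C[[y]]$. Then (8) says that $m$ has the expansion
$$\hat m=x\Big(1+\frac1d-\Big(1+\frac2d\Big)A\Big)+\hat m_0,\qquad\hat m_0\in\mathbb C((y^{1/d})).$$

This element of $\mathbb C((y^{1/d}))[x]$ is D-algebraic for the derivation with $x'=1$ and $y'=y$. The substitution $x\mapsto x+1$, with $y^{1/d}$ fixed, commutes with that derivation. Subtracting $\hat m$ from its image shows that $A$ is D-algebraic.

**Claim 2.** *There are series $u_n\in\mathbb C[[y]]$ with $u_0=1$, $u_1=1-2A$ and*
$$u_n=u_{n-1}+y\,(e_nu_n+c_nu_{n+1})\qquad(n\ge1), \tag{16}$$
*where $c_1=2^{1-a}$, $c_n=(n/(n+1))^a$ for $n\ge2$, and $e_n=(n-n^2)^a-c_n$.*

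*Proof of Claim 2.* Expand (7) in the annulus $1<|z|<1/|y|$. The sums $\sum H_j$ and $\sum K_j$ converge as formal power series in $1/z$ and $yz$, and they satisfy the differential equations (3) and (4). Write them as $\sum h_nz^n$ and $\sum k_nz^n$. For $n\ge0$, the coefficient $h_n$ lies in $y^n\mathbb C[[y]]$. Comparing coefficients gives
$$(1-n)^ah_n+k_n-k_{n-1}=\mathbf 1_{n=0},\qquad(1+n)^ak_n+h_n-h_{n+1}/y=\mathbf 1_{n=0}. \tag{17}$$

Reflection gives $k_0=h_0$. By (15), the coefficient of $z^0$ in $F\sum K_j$ is $1-A$. By (17), it is also $k_0-k_{-1}=1-h_0$. So $h_0=A$. The first equation at $n=1$ gives $k_1=k_0=A$.

Put $u_n=-h_n/y^n$ for $n\ge1$. The second equation gives $u_1=1-2A$ at $n=0$, and
$$k_n=y^n(u_n-u_{n+1})/(n+1)^a\qquad(n\ge1).$$
Substituting this into the first equation gives (16) for $n\ge2$. Substituting it into $u_1=1-2k_1$ gives (16) for $n=1$. ∎

Let $u_{n,k}$ be the coefficient of $y^k$ in $u_n$. Then $u_{n,0}=1$ and
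$$u_{n,k+1}=u_{n-1,k+1}+e_nu_{n,k}+c_nu_{n+1,k}. \tag{18}$$
We have $2^{-a}\le c_n\le1$ and $|e_n|\le n^{2a}$. Also $|e_n|\ge c\,n^{2a}$ for $n\ge2$, with a constant $c>0$. We use (18) in three ways.

First, unroll it. This writes $u_{n,k}$ as a sum over at most $3^{n+2k}$ lattice paths. A contributing path that raises $n$ exactly $i$ times collects $k-i$ factors $e_j$, all with $j\le n+i$. Therefore
$$|u_{n,k}|\le3^{n+2k}\max_{0\le i\le k}(n+i)^{2a(k-i)}. \tag{19}$$
Now $\max_i(1+i)^{1-i/k}=o(k)$, as one sees by separating $i\le\eta k$ from $i>\eta k$ for small $\eta$. So Lemma 3 applies to $u_1=1-2A$ with $\nu=2a$. It gives $u_{1,k}=O(k!^{2a-\varepsilon})$ for some $\varepsilon\in(0,1)$.

Second, solve (18) for $u_{n+1,k}$ and use induction on $n$. This gives
$$|u_{n,k}|\le(Cn^{2a})^n\max_{j\le n+k}|u_{1,j}|\le C'(Cn^{2a})^n(n+k)^{(2a-\varepsilon)(n+k)}. \tag{20}$$

Third, solve (18) for $u_{n,k}$. For $n\ge2$, one of the entries at $(n,k+1)$, $(n-1,k+1)$, $(n+1,k)$ has modulus at least $c\,n^{2a}|u_{n,k}|/3$. Fix $M=8a/\varepsilon$ and let $N$ be large. Start at $(N,0)$ and repeatedly move to such an entry. Let $i$ count the moves that raise $n$. Stop as soon as $k\ge Mn$ or $i=N$.

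Throughout the walk, $n+k\ge N$ and $n\le2N$. Before it stops, $k<Mn$, so $n>N/(M+1)$. The walk therefore ends after $k+i=O(N)$ moves, at an entry with
$$|u_{n,k}|\ge e^{-O(N)}N^{2a(k+i)}. \tag{21}$$

By (19), this entry is at most $e^{O(N)}N^{2ak}$, which excludes $i=N$ for large $N$. So $k\ge Mn$, and hence $k\ge N/2$. Then (20) gives
$$|u_{n,k}|\le e^{O(N)}N^{(2a-\varepsilon+4a/M)k}=e^{O(N)}N^{(2a-\varepsilon/2)k}.$$
This contradicts (21) for large $N$, and completes the proof of Theorem 3. ∎

## 5. Numerical Results

The table compares the exact service level from (5) with the values in Table 2 of Johnston (2013), for $r=q=2$. Entries are percentages.

| $x$ | 1 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $1-\mathscr{LB}$ | 97.47 | 93.44 | 88.08 | 76.21 | 65.47 |
| $1-\gamma$ | 95.76 | 90.22 | 83.94 | 71.99 | 62.15 |
| $1-\mathscr{UB}$ | 95.24 | 89.58 | 83.33 | 71.58 | 61.90 |

For this policy, one elementary formula closes a gap of almost five percentage points. By Theorem 3, no D-algebraic formula is exact once the reorder point is raised to 3.

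## 6. Conclusions

Among policies with at most two outstanding orders, $\gamma$ is D-algebraic in $x$ exactly when $r\le q$, and it is then elementary. For $q<r<2q$, any D-algebraic bound that is analytic on an interval is strict there, except possibly at isolated points. In particular, no single D-algebraic formula covers all $(r,q)$.

The same obstruction applies to the average stock on hand $L$ and the average stock on order $U$. In this range, Theorem 1 of Johnston (2013) gives
$$L=(1-\gamma)\big(r+\tfrac12(q+1)-x\big)+2q\gamma,\qquad U=(1-\gamma)x,$$
and each relation determines $\gamma$ rationally.

Theorem 3 does not exclude infinite series, definite integrals with $x$ as a parameter, or accurate approximations. Indeed, iterating (2) converges geometrically for every $x>0$. Whether $\gamma$ is D-algebraic for some policy with $q\ge2$ and $r\ge2q$ remains open.
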